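# Near-Optimal Curvature Dependence for Distributed Nonsmooth Composite Optimization on Submanifolds from Exact Tangential Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the extrinsic curvature of a compact submanifold affects the distributed minimization of nonsmooth weakly convex costs. Each cost is an average of terms $H(c(x))$, where $H$ is known, convex and Lipschitz, and $c$ is smooth with $p$ outputs. Agents observe the exact value and tangential Jacobian of $c$, as in the Riemannian prox-linear method. The standard bound on the number of oracle calls grows linearly with the curvature bound $\kappa$. We give an algorithm whose dependence on $\kappa$ has three phases: linear, then $\kappa^{2/3}$, then $\log^3\kappa$. The thresholds depend on $p$, but not on the dimension, the number of terms or the reach. We also prove a lower bound for all randomized algorithms on high-dimensional manifolds. It matches up to polylogarithmic factors under three conditions: the initial gap is at most $L^2/\rho$, where $L$ and $\rho$ are the Lipschitz and weak convexity constants; $p$ or the standard bound is polynomial in the inverse relative accuracy, which is large enough; and the graph has two large groups of agents at a distance comparable to its diameter. We count oracle calls and communication rounds, not local computation or message length.

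**Keywords.** Distributed optimization, Riemannian submanifolds, weakly convex functions, prox-linear method, lower bounds.

## 1. Introduction

A retraction-based method builds a model of the cost on a tangent space, minimizes the model, and returns to the manifold. The faster the manifold bends away from that tangent space, the shorter the step must be. Zhao, Wang, Lei and Chen [1] quantified this effect for distributed stochastic subgradient, proximal point and prox-linear methods. They obtained the rate $O((1+\kappa)/\sqrt k)$ for a squared stationarity measure, where $\kappa$ bounds the second fundamental form. This leaves open whether the curvature factor belongs to those algorithms or to the problem.

We address this question for the composite costs of the prox-linear method:

$$
\min_{x\in\mathcal M} f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)=\frac1{m_i}\sum_{j=1}^{m_i}H_{ij}(c_{ij}(x)). \tag{1}
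$$

Here $\mathcal M\subset\mathbb R^n$ is a compact embedded submanifold, and $H_{ij}:\mathbb R^p\to\mathbb R$ is convex and 1-Lipschitz. The map $c_{ij}$ is $L$-Lipschitz and has a $\rho$-Lipschitz Jacobian. Thus $f$ is $L$-Lipschitz and $\rho$-weakly convex, and it may have arbitrarily many kinks.

### 1.1 Literature Review

In Euclidean space, the prox-linear method reaches accuracy $\epsilon$ from an initial gap $\Delta$ in $O(\rho\Delta/\epsilon^2)$ steps [2]. Analyses on submanifolds add the error of the tangent approximation to $\rho$. This is done for smooth costs in [3], for composite costs in [4], [5], and for weakly convex costs in [1], [6], [7]. In our notation, $\rho$ becomes $\rho+\kappa L$. Distributed methods for smooth and composite costs on submanifolds include [8], [9].

Criscitiello and Boumal [10, Sec. 4] asked how far curvature must influence the complexity of optimization on manifolds. For geodesically convex problems, lower bounds in terms of sectional curvature are known [11], [12]. Euclidean lower bounds for stationarity are known for smooth costs [13] and for weakly convex costs [14]–[16]. The last of these uses nested coordinate sets to treat large initial gaps. These results do not measure the information lost by observing derivatives only in tangent directions.

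### 1.2 Main Contributions

Define

$$
K_g=\frac{\kappa L\Delta}{\epsilon^2},\qquad \bar p=p\Big(1+\frac{\rho\Delta}{L\epsilon}\Big),\qquad \Gamma=\min\Big\{K_g,\ K_g^{2/3}\bar p^{1/3},\ \bar p\,\frac{L^2}{\epsilon^2}\Big\}. \tag{2}
$$

With exact oracles, the standard analysis gives $O(\rho\Delta/\epsilon^2+K_g)$ calls.

First, we replace $K_g$ by $\Gamma$, with a logarithmic factor in the last phase only (Theorem 1 and Table 1). For fixed $p$ and $\epsilon$, the dependence on curvature drops from linear to polylogarithmic. For fixed $p$, $\kappa$ and $\rho>0$, curvature disappears from the leading term as $\epsilon\to0$. Expected-value costs are also covered if agents store a sample whose size grows with the dimension (Corollary 1).

**Table 1.** The curvature term in the number of exact oracle calls.

| Range | Standard analysis | Theorem 1 |
|---|---|---|
| $K_g\le\bar p$ | $K_g$ | $K_g$ |
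| $\bar p<K_g\le\bar p(L/\epsilon)^3$ | $K_g$ | $K_g^{2/3}\bar p^{1/3}$ |
| $K_g>\bar p(L/\epsilon)^3$ | $K_g$ | $\bar p(L/\epsilon)^2\log^3(2+K_g)$ |

Second, all three phases are optimal up to polylogarithmic factors (Theorem 2). This requires that $\rho\Delta\le L^2$, that $L/\epsilon$ be large enough, and that $\min\{p,K_g\}$ be polynomial in $L/\epsilon$.

Finally, when $K_g$ is polynomial in $L/\epsilon$, a nearly linear dependence on $\kappa$ is unavoidable for methods that see general convex costs only on tangent planes (Corollary 2). This covers the three algorithms of [1], even without noise. What forces the curvature factor is therefore the output dimension of each term, rather than nonsmoothness itself.

Several ingredients are borrowed. The matrix update and its potential come from Broyden's method [17], [18], and the use of failed steps to train a matrix appears in [19]. The lower bound uses the hidden chains of [13] and splits them between distant agents as in [20]. The new ingredients are a multiscale test that turns each failure to certify stationarity into information about normal derivatives, and a convex hierarchy that joins many chains on a manifold of prescribed curvature.

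### 1.3 Paper Organization

Section 2 gives preliminaries and Section 3 the algorithm. Section 4 proves the upper and lower bounds, and Section 5 concludes. The hard instances are built in the Appendix.

## 2. Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $u_+$ for the entrywise positive part. The letters $C,C_0,C_1,\dots$ denote absolute constants, and $C$ may change between occurrences. Throughout, $0<\epsilon\le L$, $\rho\ge0$, $\kappa,\Delta>0$ and $\bar\rho=\rho+\kappa L$. We read $1/0$ as $\infty$.

### 2.1 Riemannian Geometry

Let $\mathcal P_x$ and $\mathcal P_x^\perp$ be the orthogonal projections onto the tangent and normal spaces at $x$. Let $d(\cdot,\cdot)$ be the Riemannian distance and $\Pi$ the second fundamental form.

**Assumption 1.** $\mathcal M$ is a smooth compact embedded submanifold without boundary, and $\|\Pi(v,v)\|\le\kappa\|v\|^2$ for all tangent vectors $v$.

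The next fact is the normal vector inequality of [1, Lem. 3].

**Lemma 1.** If $d(u,w)\le s$, then $\|w-u\|\le s$ and $\|\mathcal P_u^\perp(w-u)\|\le\kappa s^2/2$.

*Proof.* A unit-speed minimizing geodesic from $u$ to $w$ has tangent initial velocity, and its acceleration has norm at most $\kappa$. Integrate twice. ∎

### 2.2 Stationarity Measure

For a weakly convex function $g$, put $\partial_Rg(x)=\mathcal P_x\partial g(x)$.

**Definition 1.** A point $x\in\mathcal M$ is *$\epsilon$-nearly stationary* for $g$ if some $\hat x\in\mathcal M$ satisfies $\|\hat x-x\|\le\epsilon/\bar\rho$ and $\operatorname{dist}(0,\partial_Rg(\hat x))\le\epsilon$.

The Moreau criterion of [1], with tolerance $\epsilon^2$ and parameter $\lambda\le1/\bar\rho$, implies this property. Our lower bound therefore applies to that criterion too. Our upper bound is stated for Definition 1.

The following lemma is a version of Ekeland's argument [21].

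**Lemma 2.** Let $g$ be weakly convex near $\mathcal M$, and let $0<s\le\epsilon/\bar\rho$. Suppose that

$$
g(z)\ge g(y)-\tfrac\epsilon2 d(y,z)-\tfrac{\epsilon s}5\qquad\text{whenever } d(y,z)\le s/2 .
$$

Then $y$ is $\epsilon$-nearly stationary for $g$.

*Proof.* Let $\hat x$ minimize $g+\epsilon d(y,\cdot)$ on this compact ball. Comparison with $y$ gives $d(y,\hat x)\le2s/5$, so $\hat x$ is an interior point. Hence $g(z)\ge g(\hat x)-\epsilon d(\hat x,z)$ for $z$ near $\hat x$. Differentiating along geodesics gives

$$
\max_{\zeta\in\partial_Rg(\hat x)}\langle\zeta,v\rangle\ge-\epsilon\|v\|\qquad\text{for all tangent } v .
$$

Take $v=-\zeta_0$, where $\zeta_0$ is the least-norm element of $\partial_Rg(\hat x)$. The left side equals $-\|\zeta_0\|^2$, so $\|\zeta_0\|\le\epsilon$. ∎

## 3. A Multiscale Prox-Linear Algorithm

### 3.1 Problem Reformulation

**Assumption 2.** Each $H_{ij}:\mathbb R^p\to\mathbb R$ is convex and 1-Lipschitz. On an open convex set containing $\mathcal M$, the Jacobian $J_{ij}$ of $c_{ij}$ satisfies $\|J_{ij}(x)\|\le L$ and $\|J_{ij}(x)-J_{ij}(y)\|\le\rho\|x-y\|$. A point $x_0\in\mathcal M$ with $f(x_0)-\min_{\mathcal M}f\le\Delta$ is given.

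The agents are the vertices of a connected undirected graph. They know the graph, $\mathcal M$, the outer functions and the parameters. In one *round*, each agent $i$ may choose a point $x\in\mathcal M$ and receive

$$
\big(c_{ij}(x),\ J_{ij}(x)\mathcal P_x\big)_{j\le m_i}. \tag{3}
$$

It then exchanges arbitrary messages with its neighbors.

Let $D$ be the diameter of the graph. Let $D_*$ be the largest distance between two sets of at least $N/4$ agents each. If either number is zero, replace it by 1. On paths, rings, square grids and complete graphs, $D_*\asymp D$.

We stack the terms of (1). Index them by $\iota=(i,j)$, let $w_\iota=1/(Nm_i)$, and set

$$
c=(\sqrt{w_\iota}\,c_\iota)_\iota,\qquad H(u)=\sum_\iota w_\iota H_\iota(u_\iota/\sqrt{w_\iota}).
$$

Then $f=H\circ c$, and $H$ is 1-Lipschitz by the Cauchy–Schwarz inequality. Each block has $p$ rows, so the Jacobian $J$ of $c$ satisfies

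$$
\begin{gathered}
J(x)\in\mathcal Z:=\{Z:\|Z\|\le L,\ \|Z\|_F\le\sqrt p\,L\},\\
\|J(x)-J(y)\|\le\rho\|x-y\|,\qquad \|J(x)-J(y)\|_F\le\sqrt p\,\rho\|x-y\| .
\end{gathered} \tag{4}
$$

The root of a breadth-first spanning tree can obtain $c(x)$ and $J(x)\mathcal P_x$ in $O(D)$ rounds. We count this as one *oracle call*.

### 3.2 The Algorithm Framework

The root keeps a matrix $Z\in\mathcal Z$ that stands in for the unobserved normal derivatives. For $u,w\in\mathcal M$, define

$$
\begin{gathered}
v(u,w)=\mathcal P_u^\perp(w-u),\qquad \hat c_u(w)=c(u)+J(u)\mathcal P_u(w-u)+Zv(u,w),\\
\hat f_u(w)=H(\hat c_u(w)),\qquad e(u,w)=\hat c_u(w)-c(w).
\end{gathered}
$$

Then $\hat f_u(u)=f(u)$. The Lipschitz property of $H$ and Taylor's formula give

$$
|\hat f_u(w)-f(w)|\le\|e(u,w)\|,\qquad \|e(u,w)-(Z-J(u))v(u,w)\|\le\tfrac\rho2\|w-u\|^2. \tag{5}
$$

The parameters are radii $s_j=2^{-j}s_0$ and slopes $\eta_j=\gamma_0+\dots+\gamma_j$ for $0\le j\le k$. We require

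$$
\gamma_j>0,\qquad\gamma_0=\epsilon/4,\qquad\eta_k\le\epsilon/2,\qquad s_k\le\epsilon/(20\bar\rho). \tag{6}
$$

**Algorithm 1.** Set $x=x_0$ and $Z=0$, and call the oracle at $x$. Repeat the following epoch.

1. Put $y_0=x$. For $j=0,\dots,k$, choose
$$
y_{j+1}\in\arg\min\{\hat f_{y_j}(y)+\eta_jd(y_j,y):\ d(y_j,y)\le s_j\} \tag{7}
$$
and call the oracle at $y_{j+1}$. Leave the loop at the first level $j$ with $d(y_j,y_{j+1})>s_j/2$.
2. *Termination.* If no level has this property, broadcast $y_{k+1}$ and stop.
3. *Serious step.* If the loop was left at $j=0$ and $f(y_1)\le f(x)-\epsilon s_0/16$, set $x=y_1$.
4. *Null step.* Otherwise keep $x$. Consider the pair $(y_j,y_{j+1})$ and, if $j\ge1$, the pairs $(y_{j-1},y_j)$ and $(y_{j-1},y_{j+1})$. Take the pair with the largest $\|e\|$. Replace $Z$ by the Frobenius projection of $Z-ev^\top/\|v\|^2$ onto $\mathcal Z$.

**Remark 1.** Problem (7) involves only known data, so it costs no oracle calls or communication. It is nonconvex, and we assume that it is solved globally. We make no claim about arithmetic cost.

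**Remark 2.** The levels are there because of nonsmoothness. A small error in $\hat c$ can change the subdifferential of $H$ completely, and the model is guaranteed to be accurate only at the smallest radius. Since the slopes increase, a long step at a fine level contradicts the preceding level and exposes a model error.

### 3.3 Examples

Robust regression has terms $|\langle a,x\rangle-b|$, so $p=1$ and $\rho=0$. Robust phase retrieval and blind deconvolution have $p=1$ and quadratic inner maps. In these cases $p$ does not grow with the size of the data set. Large values of $p$ arise from the maximum of many functions or from the Euclidean norm of a long residual vector.

## 4. Main Results

### 4.1 Key Lemmas

Put $\theta_j=\min\{1,\kappa s_j\}$ and $\mathcal E=\|Z-J(x)\|_F^2$.

**Lemma 3.** Suppose that

$$
48\rho(s_0\theta_j+s_j)\le\gamma_j\qquad(0\le j\le k). \tag{8}
$$

Then a null step at level $j$ is well defined and decreases $\mathcal E$ by at least $\gamma_j^2/(288\theta_j^2)$.

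*Proof.* We first show that the selected pair has $\|e\|\ge\gamma_js_j/6$.

For $j=0$, we have $\hat f_x(y_1)\le f(x)-\epsilon s_0/8$ and $f(y_1)>f(x)-\epsilon s_0/16$. Hence

$$
\|e(x,y_1)\|>\epsilon s_0/16=\gamma_0s_0/4 . \tag{9}
$$

For $j\ge1$, write $(y',y,z)=(y_{j-1},y_j,y_{j+1})$. Since $d(y',y)\le s_j$, the point $z$ is feasible at level $j-1$. Optimality at the two levels gives

$$
\hat f_{y'}(y)-\hat f_{y'}(z)\le\eta_{j-1}d(y,z),\qquad f(y)-\hat f_y(z)\ge\eta_jd(y,z).
$$

Subtracting, and using $d(y,z)>s_j/2$, we obtain

$$
\tfrac12\gamma_js_j\le[f(y)-\hat f_{y'}(y)]+[\hat f_{y'}(z)-f(z)]+[f(z)-\hat f_y(z)] .
$$

By (5), one of the three pairs has $\|e\|\ge\gamma_js_j/6$.

The selected pair $(u,w)$ satisfies $d(u,w)\le2s_j$ and $d(x,u)\le s_0$. Lemma 1 gives $\|v\|\le2s_j\theta_j$. Write $e=Ev+\xi$ with $E=Z-J(x)$. By (4), (5) and (8),

$$
\|\xi\|\le\rho s_0\|v\|+2\rho s_j^2\le\gamma_js_j/24\le\|e\|/4 .
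$$

In particular, $v\ne0$. Moreover,

$$
\Big\|E-\frac{ev^\top}{\|v\|^2}\Big\|_F^2=\|E\|_F^2-\frac{\|e\|^2-2\langle\xi,e\rangle}{\|v\|^2}\le\|E\|_F^2-\frac{\|e\|^2}{2\|v\|^2}\le\|E\|_F^2-\frac{\gamma_j^2}{288\theta_j^2}.
$$

The set $\mathcal Z$ is convex and contains $J(x)$, so the projection cannot increase $\mathcal E$. ∎

**Lemma 4.** If Algorithm 1 stops, its output $y$ satisfies

$$
f(z)\ge f(y)-\tfrac\epsilon2d(y,z)-\tfrac{\epsilon s_k}{10}\qquad\text{whenever } d(y,z)\le s_k/2. \tag{10}
$$

In particular, $y$ is $\epsilon$-nearly stationary.

*Proof.* We have $\|Z-J(y_k)\|\le2L$. Lemma 1, (5) and (6) therefore give

$$
\|e(y_k,w)\|\le\bar\rho s_k^2\le\epsilon s_k/20\qquad\text{whenever } d(y_k,w)\le s_k . \tag{11}
$$

Every $z$ in (10) is feasible at level $k$, so $\hat f_{y_k}(z)\ge\hat f_{y_k}(y)-\eta_kd(y,z)$. Apply (11) at $y$ and at $z$, and then use Lemma 2. ∎

### 4.2 Convergence Results

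**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 with suitable parameters returns an $\epsilon$-nearly stationary point after at most

$$
C\Big(1+\frac{\rho\Delta}{\epsilon^2}+\Lambda\,\Gamma\Big)
$$

oracle calls. Here $\Lambda=1$ if $K_g\le\bar p(L/\epsilon)^3$, and $\Lambda=\log^3(2+K_g)$ otherwise. The number of rounds is $O(D)$ times this bound.

*Proof.* There are at most $16\Delta/(\epsilon s_0)$ serious steps, and each uses one call.

*Case $K_g\le\bar p$.* Take $k=0$ and $s_0=\epsilon/(20\bar\rho)$. Inequalities (9) and (11) are incompatible, so no null step occurs. The number of calls is $O(1+\bar\rho\Delta/\epsilon^2)$, as required. This is the standard bound.

In the other two cases we take $k=\lceil\log_2(20(1+K_g))\rceil$ and $s_0\le\min\{\epsilon/\rho,\Delta/\epsilon\}$. Then $\bar\rho s_0\le\epsilon(1+K_g)$, which gives the last condition in (6).

Initially $\mathcal E\le pL^2$. By (4), a serious step increases $\mathcal E$ by at most $4pL\rho s_0$. The total decrease over all null steps is therefore at most

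$$
pL^2+64pL\rho\Delta/\epsilon\le64\bar pL^2 .
$$

A null step at level $j$ uses $j+1$ calls. If (8) holds, Lemma 3 shows that the algorithm stops, and that the number of calls is at most

$$
k+2+\frac{16\Delta}{\epsilon s_0}+C\bar pL^2\max_{j\le k}\frac{(j+1)\theta_j^2}{\gamma_j^2}. \tag{12}
$$

*Case $\bar p<K_g\le\bar p(L/\epsilon)^3$.* Here $\Gamma=K_g^{2/3}\bar p^{1/3}\ge\max\{1,\kappa\Delta/\epsilon\}$. Take

$$
s_0=\min\Big\{\frac\epsilon{960\rho},\frac\Delta{\epsilon\Gamma}\Big\},\qquad\gamma_j=\frac\epsilon{10}2^{-j/2}\quad(j\ge1).
$$

Then $\eta_k\le\epsilon/2$ and $\kappa s_0\le1$. Thus $s_0\theta_j\le s_j$, and (8) follows. The maximum in (12) is at most $100\kappa^2s_0^2/\epsilon^2$, so the last term is at most $C\bar pK_g^2/\Gamma^2=C\Gamma$. Also $k=O(\Gamma)$.

*Case $K_g>\bar p(L/\epsilon)^3$.* Here $\Gamma=\bar pL^2/\epsilon^2\ge\rho\Delta/\epsilon^2$. Take

$$
s_0=\min\Big\{\frac\epsilon{400k\rho},\frac\Delta\epsilon\Big\},\qquad\gamma_j=\frac\epsilon{4k}\quad(j\ge1).
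$$

Conditions (6) and (8) hold, and (12) is $O(k^3\Gamma)$. ∎

The certificate (10) involves only function values. It therefore survives sampling, by a standard covering argument.

**Corollary 1.** Let Assumption 1 hold, and let $f_i(x)=\mathbb E\,H_i(c_i(x,\xi_i),\xi_i)$. Suppose that every realization satisfies the bounds of Assumption 2 on a common open convex set containing $\mathcal M$. Put $\Delta=L\operatorname{diam}\mathcal M$, with the Euclidean diameter. Let each agent independently draw and store

$$
m\ge\frac{CL^2}{N\epsilon^2}\Big(n\log\big(2+\bar\rho\Delta/\epsilon^2\big)+\log(1/\delta)\Big)
$$

independent samples. Then Algorithm 1, applied to the empirical cost $\tilde f$, obeys the bounds of Theorem 1. With probability at least $1-\delta$, its output is $\epsilon$-nearly stationary for $f$.

*Proof.* Write $s=s_k$. Take an $\epsilon s/(100L)$-net of $\mathcal M$ with at most $(1+200\Delta/(\epsilon s))^n$ points. In all three cases, $\Delta/(\epsilon s)$ is bounded by a polynomial in $2+\bar\rho\Delta/\epsilon^2$.

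Consider two net points at Euclidean distance at most $s$. By Hoeffding's inequality, the increment of $\tilde f-f$ between them exceeds $\epsilon s/20$ in absolute value with probability at most $2\exp(-Nm\epsilon^2/(800L^2))$. Take a union bound, and use that $\tilde f-f$ is $2L$-Lipschitz. With probability at least $1-\delta$, all its increments on $\mathcal M$ over distances at most $s/2$ are at most $\epsilon s/10$. Now apply (10) to $\tilde f$ and Lemma 2 to $f$. ∎

### 4.3 Lower Bounds

**Theorem 2.** Put $p_0=\min\{p,\lceil K_g\rceil\}$. For every $\tau\ge1$ there is $c_\tau>0$ with the following property. Suppose that

$$
\rho\Delta\le L^2,\qquad\epsilon\le c_\tau L,\qquad p_0\le(L/\epsilon)^\tau .
$$

Fix any connected graph. There are a connected manifold satisfying Assumption 1, of dimension depending on the parameters, and a common outer function for which the following holds. For every randomized algorithm using at most

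$$
D_*\Big[c_\tau\Big(\frac{\rho\Delta}{\epsilon^2}+\frac{\Gamma}{(\log_22p_0)^C}\Big)-2\Big]
$$

rounds, there are inner maps satisfying Assumption 2, with $m_i=1$, for which the output is $\epsilon$-nearly stationary with probability at most $1/4$. The output may depend on the states of all agents.

We first describe what is needed from the hard instances. Fix smooth functions $\chi,\Omega:\mathbb R\to\mathbb R$ as follows.

- $\chi$ is even and takes values in $[0,1]$. It vanishes for $|a|\le1/2$, equals 1 for $|a|\ge3/4$, and satisfies $|\chi'|\le5$.
- $\Omega$ is odd and vanishes for $|a|\le1/4$. It satisfies $0\le\Omega'\le1$, with $\Omega'=1$ for $|a|\ge1/2$.

In particular, $|\chi'|\le5\Omega'$ everywhere.

Take two sets of agents that realize $D_*$. Put $\beta_{it}=1$ if $t$ is odd and $i$ lies in the first set, or if $t$ is even and $i$ lies in the second. Otherwise put $\beta_{it}=0$. Then $\frac1N\sum_i\beta_{it}\ge1/4$ for all $t$.

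**Definition 2.** Let $n_0=64NS^2D_*$. A *hard family of length $S$* consists of a connected manifold, an outer function, smooth maps $z_1,\dots,z_S$ from $\mathcal M$ to the unit sphere of $\mathbb R^{n_0}$, and inner maps $c_i^\pi$ indexed by $\pi\in\{1,\dots,n_0\}^S$. Assumptions 1 and 2 must hold for every $\pi$ and every $x_0$. With $a_t=(z_t)_{\pi_t}$ and $a_0=1$, we also require:

- **(H1)** On $\mathcal M$, the map $c_i^\pi$ is a smooth function, not depending on $\pi$, of the quantities $\chi(a_t)$, $\Omega(a_t)$ and $\beta_{it}\chi(a_{t-1})a_t$.
- **(H2)** No point with $|a_S|<1/4$ is $\epsilon$-nearly stationary.

**Lemma 5.** On a hard family with uniformly random $\pi$, an algorithm using at most $(S-1)D_*$ rounds succeeds with probability at most $1/4$.

*Proof.* Give each agent a deterministic level, initially zero. In each round, an agent $i$ at level $\ell$ first moves to level $\ell+1$ if $\beta_{i,\ell+1}=1$. It then takes the maximum of its own level and those of its neighbors. Consecutive levels originate in opposite sets and spread by one edge per round. Their first appearances are thus at least $D_*$ rounds apart, and level $S$ is not reached.

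Consider a modified run. In it, an agent at level $\ell$ is answered using the map obtained by replacing $\chi(a_t)$ and $\Omega(a_t)$ by zero for all $t>\ell$. By (H1) and induction, the state of an agent at level $\ell$ depends only on the random seed and $\pi_1,\dots,\pi_\ell$. Its next query is therefore independent of $\pi_t$ for $t>\ell$. Likewise, the output is independent of $\pi_S$.

A unit vector has at most 16 entries of absolute value at least $1/4$, and there are at most $NSD_*$ queries and outputs. So outside an event of probability $16NS^2D_*/n_0=1/4$, every query made at level $\ell$ has $|a_t|<1/4$ for all $t>\ell$, and the output has $|a_S|<1/4$. In that case the modified and true maps agree on $\mathcal M$ near each query, so they give the same answers (3). The two runs coincide, and (H2) applies. ∎

The next proposition is proved in the Appendix.

**Proposition 1.** There is an absolute constant $C_*\ge2$ such that the following hold.

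(a) If $\rho\Delta\le L^2$, there is a hard family of length $\lfloor\rho\Delta/(C_*\epsilon^2)\rfloor$, provided that this number is positive.

(b) Let $l\ge0$ and $W\ge1$ be integers. Let $T\ge1$ and $b_1,\dots,b_l\ge2$ be powers of two. Put $B=b_1\cdots b_l$, and let $K\ge C_*^{l+1}$. Suppose that

$$
2B-1\le p,\qquad T,W,b_h\le\frac{L^2}{K\epsilon^2},\qquad b_h\le4(b_1\cdots b_{h-1})^2,\qquad WBT^{3/2}\le\frac{K_g}K. \tag{13}
$$

If $W\ge2$, suppose also that $\rho\le\kappa L$ and $W\le\rho\Delta/(KL\epsilon)$. Then there is a hard family of length at least $WBT$. Its inner maps are affine if $W=1$.

*Proof of Theorem 2.* Part (a) and Lemma 5 give the term $\rho\Delta/\epsilon^2$. This term dominates $\Gamma$ when $\rho>\kappa L$, so assume $\rho\le\kappa L$. Put

$$
\bar l=\log_2\log_2(2p_0)+2\tau+1,\qquad K=C_*^{\bar l+1}=C_*^{2\tau+2}(\log_22p_0)^{\log_2C_*}.
$$

Since $p_0\le(L/\epsilon)^\tau$, a small enough $c_\tau$ ensures $2\le K\le L/\epsilon$. If $K_g<K$, the term involving $\Gamma$ needs no proof. Otherwise put $K'=K_g/K\ge1$ and choose

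- $W=\max\{1,\lfloor\min\{K',\rho\Delta/(KL\epsilon)\}\rfloor\}$;
- $B$, the largest power of two not exceeding $\min\{(p+1)/2,\ K'/W\}$;
- $T$, the largest power of two not exceeding $\min\{(K'/(WB))^{2/3},\ L^2/(K\epsilon^2)\}$.

Factor $B\le p_0$ greedily. Let $\log_2b_h$ be the minimum of $2^h$, $\lfloor\log_2(L/\epsilon)\rfloor$, and what remains of $\log_2B$. The first option occurs at most $\log_2\log_2(2p_0)$ times, the second at most $2\tau$ times, and the third at most once. Hence $l\le\bar l$.

We have $b_1\le4$, $b_h\le b_{h-1}^2$, and $W,b_h\le L/\epsilon\le L^2/(K\epsilon^2)$. So all hypotheses of part (b) hold. Since $WB\ge\min\{\bar p,K_g\}/(16K)$, the length is at least

$$
WBT\ge\frac12\min\Big\{K'^{2/3}(WB)^{1/3},\ \frac{WB\,L^2}{K\epsilon^2}\Big\}\ge\frac{\Gamma}{32K^2}.
$$

Apply Lemma 5 to the longer of the two families, and fix a $\pi$ whose success probability is at most the average. ∎

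**Corollary 2.** Suppose that $\epsilon\le c_\tau L$ and $\lceil K_g\rceil\le(L/\epsilon)^\tau$. Let a query at $x$ reveal the entire restriction of $f_i$ to $x+T_x\mathcal M$. Then, for convex $L$-Lipschitz costs with gap at most $\Delta$, a success probability above $1/4$ requires in the worst case at least

$$
D_*\Big[\frac{c_\tau K_g}{(\log_22\lceil K_g\rceil)^C}-2\Big]
$$

rounds.

*Proof.* Take $\rho=0$ and $p=\lceil K_g\rceil$ in Theorem 2, so that $\Gamma=K_g$. The inner maps are affine, so (3) determines $f_i$ on $x+T_x\mathcal M$. ∎

**Remark 3.** A single call returning full Jacobians would reveal these affine instances. The term $\Gamma$ is thus the cost of discarding normal derivatives. It is a worst case over manifolds, and particular manifolds may be easier.

## 5. Conclusion

For composite weakly convex costs observed through exact tangential Jacobians, the cost of curvature is $\Gamma$, up to polylogarithmic factors and within the range of Theorem 2. The round bounds also match when $D_*\asymp D$. The linear factor $\kappa$ is nearly optimal when the output dimension $p$ is large, but it is far from optimal for losses such as robust regression.

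We do not know whether the improvement can be achieved with convex subproblems only, or with a dimension-free number of samples in the stochastic setting.

## Appendix

### A. The manifold

We use $S$ *layers* with radii $r_t\ge r>0$ that satisfy $r_t\le2r_{t-1}$. Let $M\ge4/(\kappa r)^2$ be an integer. For $Q_{t,1},\dots,Q_{t,M}\in SO(n_0)$, put

$$
q_t=\sqrt M\,r_t(Q_{t,1},\dots,Q_{t,M}),\qquad z_t=Q_{t,1}\cdots Q_{t,M}e_1 .
$$

Let $\Sigma$ be the compact connected manifold of all $q=(q_t)_t$. Using many factors makes $\Sigma$ nearly flat without slowing down $z_t$.

Apply $\chi$ and $\Omega$ entrywise, and read $\chi(z_0)$ as the scalar 1. Define

$$
\vartheta(s)=\min\{1,\kappa s/C_0\},\qquad \Psi_t=\vartheta(r_t)\,r_t\,\big(\chi(z_t),\ \Omega(z_t),\ \chi(z_{t-1})\otimes z_t\big).
$$

Let $\Sigma'=\{(q,\Psi(q)):q\in\Sigma\}$. Neither $\Sigma$ nor $\Sigma'$ depends on $\pi$.

**Lemma 6.** For a suitable $C_0$, both $\Sigma$ and $\Sigma'$ satisfy Assumption 1. On either manifold:

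(i) $|a_t(x)-a_t(x')|\le\|x-x'\|/r_t$.

(ii) Let $w\ge0$ be supported on $\{t:|a_t(x)|\le3/4\}$. There is a tangent vector at $x$, of norm at most $C\|w\|$, along which $\dot a_t\ge w_t/(2r_t)$ for all $t$, and $\dot a_t=0$ whenever $w_t=0$.

*Proof.* Every tangent vector is the initial velocity of a curve $Q_{t,j}\exp(sA_{t,j})$ with skew-symmetric $A_{t,j}$. For such a curve, $\|\dot q_t\|^2=Mr_t^2\sum_j\|A_{t,j}\|_F^2$. Hence

$$
\|\ddot q_t\|\le\frac{\|\dot q_t\|^2}{\sqrt M\,r_t},\qquad\|\dot z_t\|\le\sum_j\|A_{t,j}\|\le\frac{\|\dot q_t\|}{r_t},\qquad\|\ddot z_t\|\le\frac{\|\dot q_t\|^2}{r_t^2}. \tag{14}
$$

Put $\sigma_t=\|\dot q_{t-1}\|+\|\dot q_t\|$, with $\dot q_0=0$. Using $\|\chi(z)\|\le2$ and $r_t\le2r_{t-1}$, the product rule gives

$$
\|\dot\Psi_t\|\le C\sigma_t,\qquad\|\ddot\Psi_t\|\le C\vartheta(r_t)\sigma_t^2/r_t .
$$

On either manifold, therefore,

$$
\|\dot q\|\le\|\dot x\|\le C\|\dot q\|,\qquad\|\ddot x\|\le(\kappa/2+C\kappa/C_0)\|\dot q\|^2 .
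$$

Since $\Pi(\dot x,\dot x)$ is the normal part of $\ddot x$, Assumption 1 holds for large $C_0$.

Part (i) follows by telescoping the matrix product and applying the Cauchy–Schwarz inequality.

For (ii), when $w_t>0$ let $\zeta_t=(e_{\pi_t}-a_tz_t)/\sqrt{1-a_t^2}$ and $V_j=Q_{t,1}\cdots Q_{t,j}$. Choose

$$
A_{t,j}=\frac{w_t}{Mr_t}V_j^\top(\zeta_tz_t^\top-z_t\zeta_t^\top)V_j ,
$$

and keep the other layers fixed. Then $\dot z_t=w_t\zeta_t/r_t$, $\|\dot q_t\|=\sqrt2\,w_t$ and $\dot a_t=w_t\sqrt{1-a_t^2}/r_t$. ∎

### B. A convex hierarchy of chains

Put $R_0=Tr$ and $R_h=128\,b_hR_{h-1}$. Take an ordered tree of height $l$ in which each node of height $h\ge1$ has $b_h$ children. It has $B$ leaves and at most $2B-1$ nodes. Each node owns a run of consecutive layers.

- A leaf owns $T$ layers of radius $r$, followed, if $T>1$, by layers of radii $2r,4r,\dots,R_0$.
- A node of height $h\ge1$ owns layers of radii $2R_{h-1},4R_{h-1},\dots,R_h$.

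List the runs in post-order, so that children precede their parent. Then $r_t\le2r_{t-1}$. The *key* of a node is its last layer. Its *entry* is the layer immediately before its subtree.

Fix an agent and write $\beta_t=\beta_{it}$. For a node $\nu$, let

$$
G_\nu=\sum_{t\text{ owned by }\nu}r_t\big(\beta_t\chi(a_{t-1})a_t+10\,\Omega(a_t)\big). \tag{15}
$$

Since $|\chi'|\le5\Omega'$ and $r_{t+1}\le2r_t$, every owned layer satisfies

$$
\partial G_\nu/\partial a_t\ge\beta_tr_t\chi(a_{t-1}). \tag{16}
$$

For a leaf, put $F_\nu=G_\nu$. For a node of height $h\ge1$, let $\nu_j$ be its children and $k_j$ their keys. Write $R=R_{h-1}$, $\chi_j=\chi(a_{k_j})$ and $\chi_0=1$. Define

$$
u_j=F_{\nu_j}+66R(2\chi_{j-1}-2\chi_j-1),\qquad F_\nu=\|u_+\|+700R\sum_j\Omega(a_{k_j})+G_\nu . \tag{17}
$$

We call the second term of $u_j$ the *gate* of $\nu_j$.

A *gradient* of $F_\nu$ is any vector $g=(g_t)$ obtained by the chain rule in the variables $a_t$, using an arbitrary subgradient $\omega$ of $u\mapsto\|u_+\|$ at each node. Such a subgradient satisfies $\omega\ge0$ and $\|\omega\|\le1$. If $u_+\ne0$, it equals $u_+/\|u_+\|$.

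**Lemma 7.** Let $\nu$ have height $h$, and let all $a_t$ lie in $[-1,1]$.

(i) $|F_\nu|\le33R_h$.

(ii) Every gradient has $g_t\ge0$ on the subtree of $\nu$. At the entry, $|g_t|\le5r\,\Omega'(a_t)$.

(iii) Suppose that $|a_t|\ge3/4$ at the entry and $|a_t|<3/4$ at the key. Then there is $w\ge0$, the same for all agents, with $\|w\|\ge3^{-h}$. It is supported on layers of the subtree with $|a_t|\le3/4$, and every gradient satisfies $g_t\ge\beta_tr_tw_t$ on the subtree.

*Proof.* We use induction on $h$. For a leaf, the radii sum to at most $3R_0$, which gives (i). Part (ii) follows from (15) and (16). For (iii), take $w=e_t$, where $t$ is the first owned layer with $|a_t|<3/4$.

Now let $h\ge1$. Then $u_j\le99R$ and $|G_\nu|\le22R_h$. Hence $|F_\nu|\le799\,b_hR+22R_h\le33R_h$, which is (i).

Let $g^{(j)}$ be the gradient chosen for $F_{\nu_j}$. At the key $k_j$, the gates contribute at least $-660R\,\Omega'(a_{k_j})$. The term of (15) for layer $k_j+1$ contributes at least $-10R\,\Omega'(a_{k_j})$. Thus

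$$
g_{k_j}\ge\omega_jg^{(j)}_{k_j}+30R\,\Omega'(a_{k_j}). \tag{18}
$$

At the other layers of that child's subtree, $g_t=\omega_jg_t^{(j)}$. The entry of $\nu$ occurs only in $F_{\nu_1}$. Together with (16), this proves (ii).

For (iii), suppose first that some $|a_{k_j}|$ lies in $[1/2,3/4]$. Then $\Omega'(a_{k_j})=1$, and $w=e_{k_j}$ works by (18).

Otherwise every $\chi_j$ is 0 or 1. If $\chi_{b_h}=1$, argue with the layers owned by $\nu$, as for a leaf. If $\chi_{b_h}=0$, the set

$$
I=\{j:\chi_{j-1}=1,\ \chi_j=0\}
$$

is nonempty. By (i), $u_j\in[33R,99R]$ for $j\in I$, and $u_j<0$ for all other $j$. So $\omega_j\ge1/(3\sqrt{|I|})$ on $I$. Each child in $I$ satisfies the hypothesis of (iii) and supplies a vector $w^{(j)}$. These vectors have disjoint supports, so

$$
w=\frac1{3\sqrt{|I|}}\sum_{j\in I}w^{(j)}
$$

has the required properties. ∎

We now put $F_{\rm root}$ in composite form. Let $\lambda_\nu$ be the sum of the terms of $F_\nu$ other than $\|u_+\|$, plus the gate of $\nu$ if $\nu$ is not the root. For an arbitrary vector $\lambda$ indexed by the nodes, define

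$$
U_\nu(\lambda)=\lambda_\nu+\big\|\big(U_{\nu_1}(\lambda),\dots,U_{\nu_{b_h}}(\lambda)\big)_+\big\|,\qquad H_0=U_{\rm root},
$$

with $U_\nu=\lambda_\nu$ at the leaves. Then $F_{\rm root}=H_0(\lambda)$.

The function $H_0$ is convex and does not depend on $\pi$ or on the agent. Its subgradients have entries in $[0,1]$, with entry 1 at the root. Their squares sum to at most 1 on each level of the tree, so $H_0$ is $\sqrt{l+1}$-Lipschitz.

At height $h$ we have $|\lambda_\nu|\le CR_h$, and there are $128^{h-l}R_l/R_h$ nodes. Therefore

$$
\|\lambda\|_1\le CR_l . \tag{19}
$$

On $\Sigma'$, each of $r_t\chi(a_t)$, $r_t\Omega(a_t)$ and $r_t\chi(a_{t-1})a_t$ is a single ambient coordinate divided by $\vartheta(r_t)$. Thus $\lambda$ extends to an affine map, and (19) persists on the convex hull of $\Sigma'$.

The row of a leaf has $O(T)$ nonzero entries, and a row at height $h\ge1$ has $O(b_h)$. Each ambient coordinate occurs in at most two rows. So the linear part of $\lambda$ has operator norm at most

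$$
A=C\max\Big\{\frac{\sqrt T}{\vartheta(r)},\ \max_{1\le h\le l}\frac{\sqrt{b_h}}{\vartheta(R_{h-1})}\Big\}. \tag{20}
$$

### C. Proof of Proposition 1

**Construction for (b).** Concatenate the layers of $W$ trees, so that $S\ge WBT$, and take $\mathcal M=\Sigma'$. Let $\lambda^{(j)}$ be the affine map of tree $j$, and let $t_j$ be the key of its root.

For $j<W$, put $\alpha_j=90^\circ\cdot\chi(a_{t_j})$, measured in radians. Define unit vectors and weights by

$$
\phi^{(1)}=1,\qquad\phi^{(j+1)}=(\cos\alpha_j\,\phi^{(j)},\ \sin\alpha_j),\qquad\phi=\phi^{(W)},\qquad\mu_j=\phi_j^2 .
$$

Along a line in $\alpha$, the two terms of $\dot\phi^{(j+1)}$ are orthogonal, so $\|\dot\phi^{(j)}\|\le\|\dot\alpha\|$ for all $j$. Differentiating again and unrolling the recursion gives

$$
\|\ddot\phi\|\le\|\dot\alpha\|^2+2\|\dot\alpha\|\sum_j|\dot\alpha_j|\,|\phi_{j+1}|\le3\|\dot\alpha\|^2 .
$$

Consequently,

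$$
\|\mu\|_1=1,\qquad\|\dot\mu\|_1\le2\|\dot\alpha\|,\qquad\|\ddot\mu\|_1\le8\|\dot\alpha\|^2 . \tag{21}
$$

The outer function is $H_0/\sqrt{l+1}$. The inner maps are

$$
c_i^\pi=\epsilon_0\Big(\sum_{j=1}^W\mu_j\lambda^{(j)}+C_1R_l\sum_{j<W}\Omega(a_{t_j})\,e_{\rm root}\Big). \tag{22}
$$

They are extended off $\mathcal M$ through the ambient coordinates, as in Appendix B, and padded with zeros to have $p$ outputs. We set

$$
\epsilon_0=C_26^l\epsilon,\qquad R_l=\frac\Delta{C_3\epsilon_0W},\qquad r=\frac{R_l}{128^lBT}.
$$

The constants $C_1,C_2,C_3,C_*$ are chosen in this order. Property (H1) is immediate, and (22) is affine if $W=1$.

**Regularity.** By (19), $|f|\le C\epsilon_0WR_l$ on $\mathcal M$. So the gap is at most $\Delta$ for large $C_3$.

Let $C'$ be any prescribed absolute constant. If $C_*$ is large enough, (13) gives

$$
\epsilon_0\sqrt{\max\{T,W,b_1,\dots,b_l\}}\le\frac L{C'},\qquad\kappa r=\frac{K_g\epsilon^2}{C_3128^lL\epsilon_0WBT}\ge\frac{C'\epsilon_0\sqrt T}L . \tag{23}
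$$

Also $R_{h-1}\ge b_1\cdots b_{h-1}r\ge\sqrt{b_h}\,r/2$. Hence (20) yields $\epsilon_0A\le CL/C'$. This settles the case $W=1$.

If $W\ge2$, the additional hypotheses give $R_l\ge C'L/\rho\ge C'/\kappa$. So $\vartheta(R_l)=1$ once $C'\ge C_0$. Along an ambient line of unit speed we then have $\|\dot\alpha\|\le2/R_l$. On the convex hull of $\mathcal M$, (19)–(21) give

$$
\|\dot c_i^\pi\|\le C\epsilon_0(A+\sqrt W)\le CL/C',\qquad\|\ddot c_i^\pi\|\le C\epsilon_0(A+1)/R_l\le C\rho/C' .
$$

By polarization, the second bound also controls the Lipschitz constant of the Jacobian. For large $C'$, both bounds hold with room to spare, and so they extend to a convex neighborhood. Assumption 2 follows.

**Property (H2).** Let $\hat x\in\mathcal M$ have $|a_S|<3/4$. We claim that there is $w\ge0$ with $\|w\|\ge3^{-l}$, supported where $|a_t|\le3/4$, such that every chain-rule gradient of $H_0(c_i^\pi/\epsilon_0)$ satisfies

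$$
g_t\ge\beta_{it}r_tw_t\qquad\text{on the support of } w . \tag{24}
$$

Suppose first that $|a_{t_j}|\in[1/2,3/4]$ for some $j<W$. By (15), (19) and (21), the derivative of the first sum in (22) with respect to $a_{t_j}$ has $\ell_1$-norm at most $CR_l$. The second sum contributes exactly $C_1R_l$ to $g_{t_j}$. So $w=e_{t_j}$ works for large $C_1$.

Otherwise every angle is locally constant on $\mathcal M$ and is either zero or a right angle. Let $j-1$ be the last index with a right angle, and let $j=1$ if there is none. Then $\mu=e_j$, and the root of tree $j$ satisfies the hypothesis of Lemma 7(iii). The second sum in (22) only adds nonnegative derivatives. This proves the claim.

By the chain and sum rules for convex composite functions, each $\zeta\in\partial_Rf(\hat x)$ arises from an average of such gradients over the agents. Pair $\zeta$ with the tangent vector of Lemma 6(ii). By (24) and $\frac1N\sum_i\beta_{it}\ge1/4$,

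$$
C\|w\|\,\|\zeta\|\ge\frac{\epsilon_0\|w\|^2}{8\sqrt{l+1}} .
$$

Since $3^l\sqrt{l+1}\le6^l$, we obtain $\|\zeta\|>\epsilon$ for large $C_2$.

Finally, (23) gives $r_S\ge2\epsilon/\bar\rho$. If $|a_S(x)|<1/4$, Lemma 6(i) shows that every $\hat x\in\mathcal M$ within distance $\epsilon/\bar\rho$ of $x$ has $|a_S(\hat x)|<3/4$. This proves (H2), and part (b).

**Part (a).** Take $\mathcal M=\Sigma$ with $S$ layers of equal radius $r$. The outer function is the first coordinate. Let the first coordinate of $c_i^\pi$ be $\epsilon_0G$, where $G$ is the sum (15) over all layers, and let the others be zero. Extend $a_t$ to the ambient space by its polynomial formula in the matrices $Q_{t,j}$.

On the convex hull of $\Sigma$, these matrices have operator norm at most 1. So the last two estimates in (14) also hold along straight lines. For a line of unit speed, they give

$$
\|\dot c_i^\pi\|\le C\epsilon_0\sqrt S,\qquad\|\ddot c_i^\pi\|\le C\epsilon_0/r,\qquad\|c_i^\pi\|\le11\epsilon_0rS .
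$$

Choose $\epsilon_0=C_2\epsilon$, $r=C'\epsilon_0/\rho$ and $S=\lfloor\rho\Delta/(C_*\epsilon^2)\rfloor$, with $C'$ and then $C_*$ large. Since $\rho\Delta\le L^2$, Assumption 2 holds. Property (H1) is clear.

If $|a_S|<3/4$, let $t$ be the first layer with $|a_t|<3/4$. By (16), inequality (24) holds with $w=e_t$. Since $r\ge2\epsilon/\bar\rho$, the preceding argument with $l=0$ proves (H2). ∎
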